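# High-Order Universal Linear Least Squares Prediction: The Regret of the Gaussian Mixture Predictor

Claude

*Autonomous unpublished manuscript*

***Abstract*—On $n$ samples bounded by $A$, the universal linear predictor studied by Singer, Kozat, and Feder comes within about $A^2p\ln n$ of the total squared error of any order-$p$ linear predictor $w$, apart from a penalty $\delta\|w\|^2$. We determine the cost of dropping this penalty when $p\to\infty$, $n\ge p^3$, and $\ln n=o(p)$. In this range, the worst-case regret of the predictor is at least $cA^2p^2$ for every $\delta>0$, and the best $\delta$ meets this bound to within a factor $O(\ln n)$. If the predictions are clipped to $[-A,A]$, the best $\delta$ gives regret $(0.814\ldots+o(1))A^2p^{3/2}\sqrt{\ln(n/p^{3/2})}$. When $n\ge p^{10}$, no other zero-mean Gaussian prior improves on this order. Clipped recursive least squares has regret $O(A^2p\ln n)$ in the same range, so none of these mixture predictors is min–max optimal there. We also show that, for every $p$, the supremum of the unclipped predictions is exactly $(2^p-1)A$.**

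***Index Terms*—Individual sequences, linear prediction, lower bounds, regularization, Vovk–Azoury–Warmuth predictor.**

## I. Introduction

We study sequential prediction of a real sequence $x[1],\dots,x[n]$ with $|x[t]|\le A$, where $x[t]=0$ for $t\le0$. Put $\vec x[t]=(x[t-1],\dots,x[t-p])^T$. A fixed linear predictor $w\in\mathbb R^p$ has loss $l_n(w)=\sum_{t\le n}(x[t]-w^T\vec x[t])^2$, and the regret of a sequential predictor $\hat x$ is

$$\sup_{x}\Big\{\sum_{t=1}^n(x[t]-\hat x[t])^2-\min_{w\in\mathbb R^p}l_n(w)\Big\}.\tag{1}$$

Singer, Kozat, and Feder [1] posed this problem and derived the predictor of Vovk [2] and Azoury and Warmuth [3] from a Gaussian mixture. For any parameter $\delta>0$, its loss is at most

$$\min_w\{l_n(w)+\delta\|w\|^2\}+A^2p\ln(1+nA^2/\delta).\tag{2}$$

They compared (2) with a lower bound of $(1-\epsilon)A^2p\ln n-O(1)$ for fixed $p$, and concluded that the predictor is min–max optimal.

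The penalty in (2) does not appear in (1). One may hope to remove it by tuning $\delta$, since the regressors in prediction are only shifts of a single bounded sequence. We show that this fails at high order. Apart from Theorem 3, all our results concern the range

$$p\to\infty,\qquad n\ge p^3,\qquad \ln n=o(p).\tag{3}$$

We first consider the predictor of [1] as it stands. Its regret at the best $\delta$ lies between $cA^2p^2$ and $CA^2p^2\ln n$. We then clip its predictions and find the regret asymptotically, including the constant; it is of order $A^2p^{3/2}\sqrt{\ln n}$. For $n\ge p^{10}$, we show that this order is the best possible over all zero-mean Gaussian priors. Throughout, the prior may depend on $n$, $p$, and $A$. These lower bounds are specific to the mixture predictors, since clipped recursive least squares attains $O(A^2p\ln n)$.

The closest earlier work concerns regression. Gaillard *et al.* [4] bound the regret of the same algorithm against all $w$, with a remainder that depends on the sequence of regressors. Chen *et al.* [5] show that such dependence is unavoidable: in dimension two or more, no algorithm has sublinear worst-case regret. Their regressors are chosen freely, and Proposition 1 below shows that their conclusion does not carry over to prediction. Marsden and Hazan [6] apply the algorithm to outputs of noiseless linear systems. They compare it with filters whose coefficients are exponentially large, and obtain upper bounds quadratic in the filter length. For the regret (1) of this algorithm, we know of no earlier lower bound of larger order than $p\ln n$. Classical tools are credited where they are used.

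## II. High-Order Linear Predictors

By scaling, we take $A=1$. For a positive definite $p\times p$ matrix $\Lambda$, let

$$M_t=\Lambda+\sum_{s\le t}\vec x[s]\vec x[s]^T,\qquad \tilde x_u[t]=\vec x[t]^TM_t^{-1}\sum_{s<t}x[s]\vec x[s].$$

This is the predictor obtained from the Gaussian prior with mean zero and covariance $\Lambda^{-1}$. The choice in [1] is $\Lambda=\delta I$. Let $R_u(\Lambda)$ be its regret (1), and let $R_c(\Lambda)$ be the regret when $\tilde x_u[t]$ is clipped to $[-1,1]$. Clearly $R_c\le R_u$. The letters $c$ and $C$ denote positive constants, and statements made under (3) hold for all large $p$.

*Theorem 1:* Under (3),

$$cp^2\le\inf_{\delta>0}R_u(\delta I)\le Cp^2\ln n.$$

Moreover, for each $\epsilon>0$ there is $c_\epsilon>0$ such that $R_u(\delta I)\ge n^{1-\epsilon}$ for all $\delta\ge e^{-c_\epsilon p}$.

In particular, any fixed $\delta$ gives regret $n^{1-o(1)}$ in the range (3). Clipping lowers the exponent of $p$ from $2$ to $3/2$. Define

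$$\kappa=\max_{0<h<1}\frac{h^2}{-\ln(1-h)}=0.4072\ldots$$

*Theorem 2:* Under (3),

$$\inf_{\delta>0}R_c(\delta I)=(2\kappa+o(1))\,p^{3/2}\sqrt{\ln(n/p^{3/2})}.$$

For comparison, let $w[t]$ minimize $l_t(w)+w^T\Lambda w$, and let $r_t=w[t-1]^T\vec x[t]$ be the ordinary recursive least squares prediction.

*Proposition 1:* Under (3), with $\Lambda=e^{-p}I$, the predictor $r_t$ clipped to $[-1,1]$ has regret $O(p\ln n)$.

Thus, even with clipping and the best $\delta$, the predictor of [1] exceeds the min–max regret by a factor of at least $c\sqrt{p/\ln n}$.

### A. Outline of the Proofs

Let $F_t=\min_w\{l_t(w)+w^T\Lambda w\}$, so that $F_t\le n$. Put $\Delta_t=F_t-F_{t-1}$, $h_t=\vec x[t]^TM_t^{-1}\vec x[t]$, and $\gamma_t=1-h_t$. The standard least squares identities [3], [7] are

$$\gamma_t=\frac{\det M_{t-1}}{\det M_t}=\frac1{1+\vec x[t]^TM_{t-1}^{-1}\vec x[t]},\qquad \tilde x_u[t]=\gamma_tr_t,\qquad \Delta_t=\gamma_t(x[t]-r_t)^2.$$

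They give

$$x[t]-\tilde x_u[t]=h_tx[t]+\gamma_t(x[t]-r_t)=h_tx[t]\pm\sqrt{\gamma_t\Delta_t},\tag{4}$$

$$(x[t]-\tilde x_u[t])^2=\Delta_t+h_t(x[t]^2-\gamma_tr_t^2)\le\Delta_t+h_t.\tag{5}$$

The lower bounds come from a conflict between two requirements on $\delta$. If $\delta$ is small, tiny perturbations of a constant signal keep $h_t$ large, and this costs about $\kappa p\ln(1/\delta)$. If $\delta$ is not small enough, the predictor cannot use the very large coefficients required by signals with a deep spectral notch. The lower bounds are proved in Sections III and IV. The upper bounds and Proposition 1 are proved in the Appendix.

We identify a sequence with the series $x(z)=\sum_t x[t]z^t$, and a vector $w\in\mathbb R^p$ with the polynomial $\sum_{k=1}^pw_kz^k$. The errors of $w$ are then the coefficients of $(1-w)x$. For a series $f$, we write $f_k$ for its coefficients, $\|f\|$ and $\|f\|_1$ for their $\ell_2$ and $\ell_1$ norms, and $\int f$ for its mean over the unit circle. A real polynomial $b$ is *minimum phase* if $b(0)=1$ and $b$ has no zeros in the closed unit disc.

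The square root in Theorem 2 comes from the following lemma.

*Lemma 1:*

a) If $V$ is a real polynomial of degree at most $p$ and $J=\int\ln(1+|V|^2)$, then $\ln\|V\|\le J/2+\sqrt{pJ}$.

b) If $0<L=o(d)$, there is a minimum phase $b$ of degree $d$ with $\|1/b\|^2=e^L$ and $\ln\|b\|_1=(1+o(1))\sqrt{dL}$.

*Proof:* See Appendix A.

### B. Bounded Predictions

For $p=1$, the universal predictor never leaves the range of the data [1, Theorem 2], so clipping has no effect. The next theorem, proved in Appendix E, gives the exact extension to all orders.

*Theorem 3:* Let $p\ge1$ and $\Lambda=\delta I$ with $\delta>0$. The supremum of $|\tilde x_u[t]|$ over all $t$ and all sequences bounded by $1$ is $2^p-1$.

## III. Lower Bounds

Leading zeros change no loss, so it suffices to construct sequences of length at most $n$.

### A. Weak Regularization

*Lemma 2:* Assume (3), and let $e^{-2p}\le\delta_0=o(1)$. If $\Lambda$ has a principal submatrix of size $d\ge p/2$ whose eigenvalues are at most $\delta_0$, then

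$$R_c(\Lambda)\ge(\kappa-o(1))\,\frac{d^2}{p}\ln\frac1{\delta_0}.$$

*Proof:* We first raise the signal from $0$ to $1$ while leaving most directions of $\mathbb R^p$ almost unexcited. Let $k=\lceil p/\sqrt{\ln p}\,\rceil$, and let $\Phi$ be the distribution function of the mean of $k$ independent uniform variables on $[0,1]$. Its density is a convolution of $k$ boxes of height $k$, so $|\Phi^{(k)}|\le(2k)^k$ almost everywhere. By Taylor's theorem, on any $p$ consecutive integers $t$, the ramp $\Phi(t/p^2)$ is within $(2e/p)^k$ of a polynomial of degree less than $k$.

Let $h_*$ attain the maximum defining $\kappa$. Put $\sigma_j=2\delta_0(1-h_*)^{-j}$, and let $\ell$ be the largest index with $\sigma_\ell\le1$. Put $t_j=p^2+jp$ and $\alpha_j=\sqrt{\sigma_j-\sigma_{j-1}}=\sqrt{h_*\sigma_j}$. Define $x[t]=\Phi(t/p^2)$ for $t\le t_{\ell+1}$, except that

$$x[t_j]=1-\alpha_j,\qquad 1\le j\le\ell.$$

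This sequence has length $O(p^2)$.

Let $W$ consist of the vectors that are supported on the $d$ given coordinates and are orthogonal to every polynomial sequence of degree less than $k$. Then $\dim W\ge d-k$. For $w\in W$,

$$\sum_{t\le t_1}(w^T\vec x[t])^2\le2p^3(2e/p)^{2k}\|w\|^2\le\delta_0\|w\|^2.$$

At time $t=t_j+i$, with $1\le j\le\ell$ and $1\le i\le p$, the regressor is $\mathbf 1-\alpha_je_i$. Hence $w^T\vec x[t]=-\alpha_jw_i$ and $w^TM_tw\le\sigma_j\|w\|^2$ for $w\in W$. If $\Pi$ is the orthogonal projection onto $W$, then

$$h_t=\sup_{w\ne0}\frac{(w^T\vec x[t])^2}{w^TM_tw}\ge h_*\|\Pi e_i\|^2.$$

Sum over the times with $i<p$, at all of which $x[t]=1$. Since $\sum_{i<p}\|\Pi e_i\|^2\ge d-k-1$, the Cauchy–Schwarz inequality gives

$$\Sigma:=\sum h_t^2\ge\frac{\ell h_*^2(d-k-1)^2}{p}=(\kappa-o(1))\frac{d^2}p\ln\frac1{\delta_0}.$$

At these times, (4) shows that the clipped error is at least $h_t-\sqrt{\Delta_t}$. The square root of the total clipped loss is therefore at least $\sqrt\Sigma-\sqrt F$, where $F$ is the final value of $F_t$.

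Finally, take $w=e_i$ for one of the given coordinates. The ramp is monotone and $\sum\alpha_j^2\le1$, so $F\le(\sqrt p+2)^2+\delta_0=o(\Sigma)$. The best linear predictor has loss at most $F$, and the lemma follows. ∎

### B. Bounded Sequences With a Prescribed Spectrum

The next lemma spreads a signal over time without changing its first $p+1$ autocorrelations. The idea is that of complementary sequences [8].

*Lemma 3:* Let $g$ be a real polynomial and $N\ge\max(2,p,\deg g,4\|g\|^2)$ an integer. There is a block $u$ of $O(N\ln^4N)$ samples in $[-\frac12,\frac12]$, ending in $p$ zeros, such that $\|au\|=\|ag\|$ for every polynomial $a$ of degree at most $p$.

*Proof:* See Appendix B.

When $u$ is repeated, the loss of $w$ on each copy is $E(w)=\|(1-w)g\|^2$. Define

$$E_0=\min_wE(w),\qquad E_1=\min\{E(w):w^T\Lambda w\le n\}.$$

*Lemma 4:* Suppose that the sequence begins with $K$ copies of $u$, of total length at most $n$. Let $w^{(j)}$ be the value of $w[t]$ at the end of copy $j$. For $1\le j<K$, the square root of the loss of $\tilde x_u$ on copy $j+1$ is at least

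$$\sqrt{\tfrac j{j+1}E(w^{(j+1)})}-\frac{\sqrt p}{2j}.\tag{6}$$

Consequently,

$$R_c(\Lambda)\ge K\big(\min(\tfrac14,E_1)-E_0\big)-\sqrt p\,(2+\ln K).\tag{7}$$

*Proof:* Let $T$ be the sum of $\vec x[t]\vec x[t]^T$ over one copy. During copy $j+1$ we have $M_{t-1}\succeq\Lambda+jT$ and $T\succeq\vec x[t]\vec x[t]^T$. Thus $h_t\le1/(j+1)$, and the sum of the $h_t$ over the copy is at most $p/j$. It follows that $\sum h_t^2x[t]^2\le p/(4j^2)$.

Evaluating the objective for $j$ copies at $w^{(j+1)}$ shows that the sum of the $\Delta_t$ over copy $j+1$ is at least $E(w^{(j+1)})$. Now (4) and the triangle inequality give (6).

Put $\bar E=\min(\frac14,E_1)$. Since $F_t\le n$, we have $E(w^{(j+1)})\ge \bar E$. So (6) is at least $\sqrt{\bar E}-\sqrt p/j$, and the unclipped loss on the copy is at least $\bar E-\sqrt p/j$. The same bound holds after clipping, because a prediction that is actually clipped has squared error at least $\frac14$. Summing over $1\le j<K$ and subtracting $KE_0$ gives (7). ∎

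### C. Proof of the Lower Bounds in Theorem 1

We build a notched signal that leads the predictor to expect a large spike, and then withhold the spike. A tiny change in the preceding sample warns the best linear predictor, but is too small to affect the regularized one. The construction uses the exponential predictability of signals with a spectral gap [9].

*The signal.* Fix $0<\epsilon\le\frac13$, and put

$$H=n^{1/2-\epsilon/4},\qquad k=\lceil(\epsilon/8)\log_2n\rceil,\qquad \xi_0=2^{-16/\epsilon}/12.$$

Let $\xi=(2-z-z^{-1})/4$, which equals $|1-z|^2/4$ on the unit circle. Define the real Laurent polynomials

$$B=\sum_{i\ge2\xi_0p^2}\binom{p^2}{i}\xi^i(1-\xi)^{p^2-i},\qquad g=H(1-z)^kB.$$

On the circle, $0\le B\le1$. By Hoeffding's inequality, $B\le e^{-2\xi_0^2p^2}$ where $\xi\le\xi_0$, and $1-B\le e^{-2\xi_0^2p^2}$ where $\xi\ge3\xi_0$. Also $|1-z|^k\le1/n$ where $\xi\le3\xi_0$. Hence $g-H(1-z)^k=o(1)$ uniformly on the circle, and

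$$\max_{t<0}|g_t|=o(1),\qquad g_0=H+o(1),\qquad \|g\|^2\le4n^{1-\epsilon/4}.$$

By Runge's theorem, $1/z$ can be approximated by real polynomials on the symmetric arc $\xi\ge\xi_0$. So there is a fixed real polynomial that equals $1$ at the origin and has modulus at most $\frac12$ on this arc. Let $v$ be its highest power of degree less than $p$. For some $c=c_\epsilon\in(0,1)$, we have $|v|\le e^{-4cp}$ on the arc, and $|v|\le e^{O(p)}$ on the whole circle. Thus $\|vg\|\le ne^{-4cp}$.

Let $u$ be the block that Lemma 3 gives for $z^{p^2}g$, and put $\tau=e^{-2cp}$. The sequence is

$$u,\ u,\ g_{-p^2},\ \dots,\ g_{-2},\ g_{-1}+\tau,\ 0.$$

It is bounded by $1$ and has length $o(n)$.

*The best linear predictor.* Index the final segment by $t=-p^2,\dots,0$. The errors of a filter $a=1-w$ on this segment are $(ag)_t$, with $\tau$ added at $t=-1$ and $\tau a_1-g_0$ added at $t=0$.

Take $a=(1+\zeta z)v$, with $\zeta$ chosen so that $a_1=g_0/\tau$. Since $v_1=O(p)$, we have $1+|\zeta|\le n/\tau$ and $\|ag\|\le n^2e^{-2cp}$. The total loss of this filter is at most $2\|ag\|^2+(\|ag\|+\tau)^2=o(1)$.

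*The universal predictor.* Let $\delta\ge e^{-cp}$. Write $w'=w^{(2)}$, $E=E(w')$, and $M=\delta I+2T$, with $T$ as in the proof of Lemma 4. If $\sqrt E>H/4$, then (6) shows that the loss on the second copy is at least $H^2/40$.

Suppose instead that $\sqrt E\le H/4$. The last regressor is $\vec x=\vec g+\tau e_1$, where $\vec g=(g_{-1},\dots,g_{-p})^T$. For every $w$, we have $(w^T\vec g)^2\le\|wg\|^2=w^TTw$. Therefore

$$(\vec x^TM^{-1}\vec x)^{1/2}\le 2^{-1/2}+\tau/\sqrt\delta\le1,$$

and $\gamma_t\ge\frac12$ at the last step.

Let $w''$ be the regularized minimizer just before that step. Comparing the objective at $w''$ and at $w'$ gives

$$(w''-w')^TM(w''-w')\le(\sqrt E+\tau)^2.$$

Also $w'^T\vec g\ge g_0-\sqrt E$, and $\tau\|w'\|\le\tau\sqrt{n/\delta}=o(1)$. Hence

$$w''^T\vec x\ge H-2\sqrt E-o(1)\ge H/2-o(1).$$

The last prediction is thus at least $H/5$, while the last sample is $0$.

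In both cases $R_u(\delta I)\ge H^2/40-o(1)\ge n^{1-\epsilon}$, which is the second assertion of the theorem. For $\epsilon=\frac13$ this bound is at least $p^2$. The remaining values $\delta<e^{-cp}$ are covered by Lemma 2, which gives $R_u(\delta I)\ge(\kappa c-o(1))p^2$. ∎

### D. Proof of the Lower Bound in Theorem 2

Put $L=\ln(n/p^{3/2})$ and $m=\sqrt{pL}$. By (3), $L\ge\frac12\ln n$, $\ln n=o(m)$, and $m=o(p)$. Fix $0<\epsilon<\frac1{10}$, and let $\delta_0=e^{-2(1-3\epsilon)m}$. If $\delta\le\delta_0$, Lemma 2 gives

$$R_c(\delta I)\ge(2\kappa-o(1))(1-3\epsilon)\,pm.$$

Since $2\kappa<1$ and $\epsilon$ is arbitrary, it remains to show that $R_c(\delta I)\ge pm$ for all $\delta>\delta_0$.

Take $b$ of degree $p$ from Lemma 1b), with $\|1/b\|^2=e^{(1-\epsilon)^2L}$. Put $\mu=e^{-\epsilon m/p}$ and $a(z)=b(\mu z)$. Then

$$\|a\|\ge e^{(1-2\epsilon-o(1))m},\qquad\|a\|_1\le e^m,\qquad |(1/a)_k|\le\mu^ke^{L/2}.$$

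Let $g$ be the series $1/(3a)$ truncated at degree $\lceil2p/\epsilon\rceil$. Then $3ag=1+o(1)$ uniformly on the circle. Uniformly in $w$, therefore,

$$E(w)=(\tfrac19+o(1))\,\|(1-w)/a\|^2.$$

In particular, $E_0\le\frac18$.

Put $\nu=\delta_0/(2n)$. If $\delta\|w\|^2\le n$, then $\nu\|1-w\|^2\le1$. We also have $\int\ln|1-w|\ge0=\int\ln|a|$. By Jensen's inequality,

$$\|(1-w)/a\|^2+1\ge\int|1-w|^2\big(|a|^{-2}+\nu\big)\ge e^J,\qquad J=\int\ln(1+\nu|a|^2).$$

Lemma 1a), applied to $\sqrt\nu\,a$, gives $J/2+\sqrt{pJ}\ge(\epsilon-o(1))\sqrt{pL}$. Hence $J\to\infty$, and so $E_1\ge\frac14$.

Take $K=\lceil9pm\rceil$. Lemma 3 applies with $N=O(p+e^{(1-\epsilon)^2L})$. Since $K=p^{3/2}e^{o(L)}$ and $p\le e^{2L/3}$, the $K$ copies fit into $n=p^{3/2}e^L$ samples. By (7), $R_c(\delta I)\ge K/8-o(pm)\ge pm$. ∎

## IV. General Gaussian Mixtures

The sequences of Section III have their notch at frequency zero, and a prior could be adapted to that location. By moving the notch, we show that no covariance handles every location at once.

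*Theorem 4:* Assume (3) and $n\ge p^{10}$. There is an absolute constant $c>0$ such that, for every positive definite $\Lambda$,

$$R_u(\Lambda)\ge R_c(\Lambda)\ge c\,p^{3/2}\sqrt{\ln n}.$$

Together with Theorem 2, this shows that $\inf_\Lambda R_c(\Lambda)$ has order exactly $p^{3/2}\sqrt{\ln n}$ in this range.

### A. Proof of Theorem 4

We may assume that $R_c(\Lambda)\le p^2$, since otherwise there is nothing to prove. We show that half of the diagonal entries of $\Lambda$ must then be very small.

Put $d=\lfloor p/2\rfloor$. Take the polynomial of Lemma 1b) with $e^L=n^{1/20}$, and obtain $b$ from it by replacing $z$ with $e^{-1/p}z$. Some coefficient of $b$ has modulus at least $e^{c_1\sqrt{p\ln n}}$, where $c_1>0$ is absolute. For real $\theta$, let

$$a(z)=b(e^{i\theta}z)\,b(e^{-i\theta}z).$$

This polynomial is minimum phase, so $\|a\|_1\le2^p$. By the Cauchy–Schwarz inequality, $|(1/a)_k|\le e^{-k/p}n^{1/20}$, and hence $\|1/a\|^2\le pn^{1/10}$. We claim that

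$$v^T\Lambda v\le4np^4\,\|v/a\|^2\qquad\text{for all }v\in\mathbb R^p.\tag{8}$$

Suppose that (8) fails. Diagonalize the form $v^T\Lambda v$ in a basis that is orthonormal for the norm $\|v/a\|$. Let $v$ be a top eigenvector, scaled so that $\|v/a\|=\beta:=p^{-2}$. Every $w$ with $w^T\Lambda w\le n$ has a coordinate of modulus at most $\beta/2$ in this direction.

Define $w^\circ$ by $1-w^\circ=a+v$. For one of the two signs of $v$, the corresponding coordinate of $w^\circ$ has modulus at least $\beta$. With this sign, put

$$f=v/a,\qquad \phi=(w^\circ-w)/a.$$

Then $\|\phi\|\ge\beta/2$ whenever $w^T\Lambda w\le n$.

Since $v=af$, we have $\|v\|_1\le e^{O(p)}$. The $k$th coefficients of $f$ and of $(1-f)/a$ are therefore at most $(k+1)e^{O(p)-k/p}$ in modulus. It follows that $\|f\|_1\le p^{3/2}\beta+o(1)=o(1)$.

Let $g$ be $(1-f)/(3a)$ truncated at degree $p^3$. Since $|(1-f)/a|\ge2^{-p-1}$ on the circle, the relative truncation error there is $O(e^{-p})$. Now

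$$(1-w)(1-f)/a=1+\phi(1-f)-f^2,$$

and $f$ and $\phi$ vanish at the origin. Hence

$$9E(w)=(1+O(e^{-p}))\big(1+\|\phi(1-f)-f^2\|^2\big).$$

Taking $w=w^\circ$ gives $9E_0\le1+o(\beta^2)$, whereas $9E_1\ge1+(\frac14-o(1))\beta^2$. Thus $\min(\frac14,E_1)-E_0\ge\beta^2/40$.

Use Lemma 3 with $N=O(p^3+pn^{1/10})$, and take $K=100p^6$ copies. They fit into $n$ samples because $KN=O(n^{9/10})$. Then (7) gives $R_c(\Lambda)>p^2$, a contradiction. This proves (8).

By taking real and imaginary parts, (8) extends to complex $v$, with $v^*\Lambda v$ on the left. Apply it to $v=z^jb(e^{i\theta}z)$, where $1\le j\le p-d$. For this vector, $\|v/a\|^2=\|1/b\|^2\le n^{1/20}$. Averaging over $\theta$ gives

$$\sum_kb_k^2\,\Lambda_{j+k,\,j+k}\le n^2.$$

Keep only the term with the largest $|b_k|$. We obtain $p-d\ge p/2$ diagonal entries of $\Lambda$ whose sum is at most $\delta_0=e^{-c_1\sqrt{p\ln n}}$. The eigenvalues of the corresponding principal submatrix are then at most $\delta_0$, and Lemma 2 completes the proof. ∎

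## Appendix

### A. Proof of Lemma 1

We use the classical Levinson recursion [7]

$$b^{(0)}=1,\qquad b^{(k)}(z)=b^{(k-1)}(z)+\rho_kz^kb^{(k-1)}(1/z).$$

It is a bijection from $(\rho_1,\dots,\rho_d)\in(-1,1)^d$ onto the minimum phase polynomials $b=b^{(d)}$ of degree at most $d$, and $\|1/b\|^2=\prod_k(1-\rho_k^2)^{-1}$. The recursion gives $\|b\|_1\le\prod_k(1+|\rho_k|)$, with equality when all $\rho_k\ge0$. This product is familiar from Cybenko's analysis of Toeplitz systems [10].

For b), take every $\rho_k$ equal to $(1-e^{-L/d})^{1/2}$.

For a), the Fejér–Riesz theorem gives $1+|V|^2=e^J|b|^2$ on the circle, with $b$ minimum phase of degree at most $p$. Then $\|1/b\|^2\le e^J$, so $\sum\rho_k^2\le J$ and $\ln\|b\|_1\le\sum|\rho_k|\le\sqrt{pJ}$. Finally, $\|V\|\le e^{J/2}\|b\|_1$. ∎

### B. Proof of Lemma 3

Put $\omega=C\ln N$, with $C$ a large constant, and $\ell=\lceil2\omega\ln N\rceil$. Let $f\ne0$ be a real polynomial of degree at most $\ell N$. Let $P$ have $N$ independent random signs as its coefficients.

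By Hoeffding's inequality, both of the following hold except with probability less than $1/(2N)$:

$$|P|^2\le N\omega\ \text{ on the circle},\qquad \max_k|(Pf)_k|\le\sqrt\omega\,\|f\|.$$

For the first bound it suffices to examine a grid of $O(N^2)$ points, since $|P'|\le N^2$. The variable $\|Pf\|^2/(N\|f\|^2)$ has mean $1$ and is at most $N$, so it is at least $\frac12$ with probability at least $1/(2N)$. Fix a $P$ with all three properties.

By the Fejér–Riesz theorem, there is a real polynomial $Q$ of degree less than $N$ with $|Q|^2=1-|P|^2/(N\omega)$ on the circle. Output the piece $Pf/\sqrt{N\omega}$, and replace $f$ by $Qf$. The squared moduli of these two polynomials add up to $|f|^2$. The piece has coefficients of modulus at most $\|f\|/\sqrt N$, and $\|Qf\|^2\le(1-\frac1{2\omega})\|f\|^2$.

Start from $f=g$ and perform $\ell$ rounds, stopping early if $f=0$. The remainder has norm at most $\frac12$, and we output it as the last piece. Let $u$ be the concatenation of the pieces, each followed by $p$ zeros. The responses of $a$ to different pieces do not overlap, so $\|au\|^2=\int|a|^2|g|^2$. The length of $u$ is $O(\ell^2N)$. ∎

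### C. Proofs of the Upper Bound in Theorem 2 and of Proposition 1

From here on, $\Lambda=\delta I$. Since $\det M_n\le(n+\delta)^p$,

$$\sum_{t\le n}h_t\le\sum_{t\le n}\ln(1/\gamma_t)\le p\ln(1+n/\delta).\tag{9}$$

The shift structure gives a second bound. Write the order as a superscript. The lower right block of $M^{(k+1)}_{t+1}$ is $M^{(k)}_t$, and its Schur complement is $\delta+F^{(k)}_t$. This is the identity behind least squares lattice filters [7]. Since $F^{(k)}_t$ is nondecreasing in $t$ and nonincreasing in $k$,

$$\det M_{s+p}=\prod_{k=0}^{p-1}\big(\delta+F^{(k)}_{s+k}\big)\ge(\delta+F_s)^p.$$

Consequently,

$$\sum_{s+p<t\le n}\ln(1/\gamma_t)\le p\ln\frac{n+\delta}{\delta+F_s}.\tag{10}$$

The next lemma removes the penalty, at the price of discarding $O(p)$ samples.

*Lemma 5:* Assume (3). Fix $0<\epsilon<1$, and let $\frac12\ln n\le L\le\ln n$. Put $m=\sqrt{pL}$ and $D=\lceil4p/\epsilon\rceil$. If $\delta\le e^{-2(1+3\epsilon)m}$, then for every sequence there is $s\in\{n,n-D\}$ such that

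$$F_s\le\min_wl_n(w)+13ne^{-L}.$$

*Proof:* Put $\eta=e^{-(1+2\epsilon)m}$, $\mu=e^{-\epsilon m/p}$, and $\Gamma=M_n-\delta I$. A least squares solution $w^*$ satisfies $w^{*T}\Gamma w^*\le n$. If $\Gamma\succeq\eta^2I$, then $\delta\|w^*\|^2\le n\delta/\eta^2\le1$, and we take $s=n$.

Otherwise there is a unit vector $v$ with $\sum_{t\le n}(vx)_t^2\le\eta^2$. We convert it into a good predictor. Set $x[t]=0$ for $t>n$, and put $V(z)=\sqrt n\,v(\mu z)/\eta$. Then $\|V\|\ge\mu^p/\eta=e^{(1+\epsilon)m}$. Since $L=o(m)$, Lemma 1a) gives $J:=\int\ln(1+|V|^2)\ge L$.

Factor $1+V(z)V(1/z)=q(z)q(1/z)$, where $e^{-J/2}q$ is minimum phase of degree at most $p$. The functions $1/q$ and $\psi=V/q$ are analytic and bounded by $1$ on the unit disc. Replacing $z$ by $z/\mu$ in the factorization gives, for $|z|=1$,

$$q(z/\mu)=\frac1{q(\mu/z)}+\frac{\sqrt n}{\eta}\,\psi(\mu/z)\,v(z).\tag{11}$$

Multiply (11) by $x$. The first term has norm at most $\sqrt n$. In the second term, split $vx$ into its parts on $t\le n$ and on $t>n$.

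The former part has norm at most $\eta$, so it contributes at most $\sqrt n$. The latter has norm at most $\sqrt{pn}$, and it affects the times $t\le n-D$ only through the terms $\psi_j\mu^jz^{-j}$ with $j>D$. Its contribution there is also at most $\sqrt n$, because

$$\frac{\mu^D\sqrt{pn}}{1-\mu}\le e^{-4m+o(m)}\le\eta.$$

The filter $a(z)=e^{-J/2}q(z/\mu)$ has $a(0)=1$, and its loss up to time $n-D$ is thus at most $9ne^{-L}$. By (11), $\|q(z/\mu)\|\le2\sqrt n/\eta$, so $\delta\|a\|^2\le4ne^{-L}$. Hence $F_{n-D}\le13ne^{-L}$. ∎

*Upper bound in Theorem 2.* Take $L=\ln(n/p^{3/2})$ and $\delta=e^{-2(1+3\epsilon)m}$, and let $s$ be given by Lemma 5. By the definition of $\kappa$, $h_t^2\le\kappa\ln(1/\gamma_t)$. So (4) and (9) bound the loss at the times with $F_t<1$ by

$$\Big(\sqrt{\kappa p\ln(1+n/\delta)}+1\Big)^2=(2\kappa+o(1))(1+3\epsilon)\,pm.$$

By (5) and (10), the loss at the remaining times up to $s$ is at most $F_s+O(p\ln n)$. Clipping does not increase these losses, and it limits the loss after time $s$ to $4D$. The regret is therefore at most

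$$(2\kappa+o(1))(1+3\epsilon)\,pm+13p^{3/2}+O(p\ln n)+4D.$$

The last three terms are $o(pm)$, and $\epsilon$ is arbitrary. ∎

*Proof of Proposition 1.* The loss at time $t$ is at most $\min(4,\Delta_t/\gamma_t)$. For $i\ge0$, consider the interval of times on which

$$e^{-2^{i+1}}\le\delta+F_t<e^{-2^i}.$$

Only $O(\ln p)$ of these intervals are nonempty. Within interval $i$, the steps with $\gamma_t\ge e^{-2^i}$ have total loss at most $1$. By (10), the number of other steps is at most $3p+1+2^{-i}p\ln(n+1)$. All these intervals together thus cost $O(p\ln n)$.

Once $\delta+F_t\ge1/e$, we use the usual estimate for clipped ridge regression, as in [2]:

$$\min(4,\Delta_t/\gamma_t)\le\Delta_t+4h_t.$$

By (10), the $h_t$ at these times sum to $O(p\ln n)$. The loss up to any time $s$ is therefore at most $F_s+O(p\ln n)$. Lemma 5, with $L=\ln n$ and $\epsilon=\frac12$, finishes the proof. ∎

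### D. Proof of the Upper Bound in Theorem 1

Take $\delta=n^{-3p}$. By (9), $\sum h_t=O(p^2\ln n)$. If $M_n-\delta I\succeq n\delta I$, then $\delta\|w^*\|^2\le1$ for the least squares solution $w^*$, and (5) gives the result.

Otherwise, the smallest eigenvalue of every $M_t$ is at most $(n+1)\delta$. By (4), the total loss is at most $2\sum h_t+2\sum\gamma_t\Delta_t$. Let $t$ be the last time with $\gamma:=\gamma_t\ge1/n$; such a time exists because $\gamma_1=1$. Later times contribute at most $F_n/n\le1$ to the second sum. It remains to show that $F_{t-1}\le1$ and $\gamma\Delta_t=O(p^2)$.

On complex polynomials of degree at most $p$, define the Hermitian form

$$\mathcal N_s(b)=\sum_{i\le s}|(bx)_i|^2+\delta\|b\|^2.\tag{12}$$

Write $\mathcal N=\mathcal N_{t-1}$, $a=1-w[t-1]=\prod_{j=1}^p(1-\lambda_jz)$, and $G=\mathcal N(a)=\delta+F_{t-1}$. For $\deg b<p$, the forms $\mathcal N(b)$ and $\mathcal N(zb)$ have matrices $M_t$ and $M_{t-1}$. The normal equations say that $a$ is $\mathcal N$-orthogonal to $zb$. With $Sb=(b-b(0)a)/z$, we therefore have

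$$\mathcal N(b)=|b(0)|^2G+\mathcal N(zSb).\tag{13}$$

The operator $S$ is a companion matrix with eigenvalues $\lambda_j$. By (13), $S^TM_{t-1}S\preceq M_t$. The singular values of $M_{t-1}^{1/2}SM_{t-1}^{-1/2}$ are thus at most $\gamma^{-1/2},1,\dots,1$. Weyl's product inequality gives

$$\prod_j\max(1,|\lambda_j|)\le\gamma^{-1/2},\qquad\text{and so}\qquad\|a\|_1\le2^p\gamma^{-1/2}.\tag{14}$$

Since $M_t\preceq M_{t-1}/\gamma$, (13) also gives $\mathcal N(Sb)\le\mathcal N(b)/\gamma$ and $|b(0)|^2\le\mathcal N(b)/G$. Moreover, $b\equiv a\sum_{k<p}(S^kb)(0)z^k$ modulo $z^p$. Hence $\|b\|^2\le p(4/\gamma)^p\mathcal N(b)/G$. Taking $b$ to be an eigenvector for the smallest eigenvalue of $M_t$, we obtain

$$F_{t-1}\le G\le p(4n)^p(n+1)\delta\le1.\tag{15}$$

For the step $t$ itself, we need a polynomial $P$ of degree at most $p$ with $P(0)=1$, $P(1)=0$, and $|P|\le e^{C/p}$ on the unit disc. Such polynomials go back to Halász; see [11]. One example is $Q/Q(0)$, where $Q$ is the outer Fejér–Riesz factor of

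$$1-\Big|\frac1{p+1}\sum_{k=0}^pe^{ik\theta}\Big|^2.$$

This function is at least $c(p\theta)^2$ for $|\theta|\le2\pi/p$, and at least $1-\pi^2/(p\theta)^2$ elsewhere on $[-\pi,\pi]$. Its logarithm therefore has mean at least $-C/p$, as required.

Put $\mu_j=\lambda_j$ if $|\lambda_j|\le1$, and $\mu_j=1/\bar\lambda_j$ otherwise. The polynomial

$$f(z)=\prod_{j=1}^p\frac{P(\mu_jz)}{1-\mu_jz}$$

has $f(0)=1$. The coefficients of $P/(1-z)$ are partial sums of those of $P$, so $\|f\|_1\le(2p^{3/2})^p$. By (14), $|fa|\le e^C\gamma^{-1/2}$ on the circle. Since $\deg(fa)\le p^2$, we get $\|fa\|_1=O(p\gamma^{-1/2})$. Expanding $(fax)_t$ gives

$$|x[t]-r_t|=|(ax)_t|\le\|fa\|_1+\|f\|_1\sqrt G.$$

The last term is at most $1$, by (15) and $n\ge p^3$. Thus $\gamma\Delta_t=\gamma^2(x[t]-r_t)^2=O(p^2)$. ∎

### E. Proof of Theorem 3

The prediction at time $t$ does not depend on $x[t]$, so we may set $x[t]=0$. Then $\tilde x_u[t]=-(ax)_t$, where $a=1-w[t]=\prod_{j=1}^p(1-\lambda_jz)$. This polynomial minimizes the form $\mathcal N=\mathcal N_t$ of (12) subject to $a(0)=1$. Put $G=\mathcal N(a)$.

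If all $|\lambda_j|\le1$, then $|\tilde x_u[t]|\le\|a\|_1-1\le2^p-1$.

Otherwise, let $\lambda_1,\dots,\lambda_k$ be those of modulus greater than $1$, and put $\mu_j=1/\lambda_j$ and $s_j=|\mu_j|^2$. We reflect these roots, as in the standard proof of the minimum phase property [12], but keep track of the boundary term. For $\deg b<p$, we have $\mathcal N(b)-\mathcal N(zb)=|(bx)_t|^2$. Hence

$$\mathcal N\big((1-\bar\mu_jz)b\big)-\mathcal N\big((z-\mu_j)b\big)=(1-s_j)|(bx)_t|^2\le(1-s_j)\|b\|_1^2.$$

Start from $a\prod_{j\le k}(-\mu_j)$, at which $\mathcal N$ equals $G\prod_j s_j$. Replace the factors $z-\mu_j$ by $1-\bar\mu_jz$, one at a time. The final polynomial has constant term $1$, so its value under $\mathcal N$ is at least $G$. Using $(1+|\mu_i|)^2\le2(1+s_i)$, we find

$$G\Big(1-\prod_js_j\Big)\le4^{p-k}\,2^{k-1}\sum_j(1-s_j)\prod_{i\ne j}(1+s_i).$$

Expand $\prod_i[(1+s_i)+(1-s_i)]$. The sum above is at most the sum of the terms with an odd number of factors $1-s_i$, which equals $2^{k-1}(1-\prod_js_j)$. Thus $G\le4^{p-1}$, and $|\tilde x_u[t]|\le\sqrt G\le2^{p-1}\le2^p-1$.

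For sharpness, let $a=(1-\mu z)^p$ with $0<\mu<1$. Let $g$ be a long truncation of $1/a$, scaled into $[-1,1]$ and followed by $p$ zeros. Repeat this block $K$ times, and append any $p$ signs.

As $K\to\infty$, the coefficient vector of the predictor tends to the minimizer of $\|(1-w)g\|$. As the truncation lengthens, this minimizer tends to $1-a$. With the signs matched to its coefficients, the next prediction approaches $\|a\|_1-1=(1+\mu)^p-1$. Letting $\mu\to1$ completes the proof. ∎
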